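# Variable Selection for Quantile Regression with Highly Correlated and Missing Covariates: The Optimal Sample Size Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many observations are needed to select the variables of a sparse conditional quantile when the covariates follow a latent factor model and their entries are missing independently. Up to constant factors and an additive logarithmic term, the logarithm of this sample size is the value of an explicit one-dimensional minimization problem. The formula covers every profile of coefficients and every idiosyncratic distribution with a density and four moments. With $s$ unit coefficients and a fixed missing rate, the sample size is $\exp\Theta(s)$ for bounded idiosyncratic components, $\exp\Theta(\sqrt s)$ for Gaussian ones, and polynomial for Student ones. In mean regression, by contrast, the cost of missing entries is polynomial. The lower bound applies to all procedures, even with observed factors. The upper bound is attained by a factor-augmented smoothed procedure that needs no complete record and no search over subsets.

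**Keywords:** quantile regression; missing covariates; latent factor model; variable selection; minimax sample size

**MSC:** 62H25; 62C20; 62D10

## 1. Introduction

Large economic and genomic data sets often combine strongly correlated covariates, a heavy-tailed response, and missing entries. Fan et al. [1] handled the correlations by using estimated factors and idiosyncratic components as predictors. Zhang et al. [2] carried this idea to quantile regression [3] through convolution smoothing [4], and named missing data as the next problem. For fully observed covariates, the theory of sparse quantile regression is well developed, both without factors [5,6] and with them [7].

For sparse mean regression, independently missing entries increase the required sample size by only a polynomial factor [8–11]. For quantile regression, existing methods impute from a model or reweight complete records [12–14]. Their theory concerns a fixed dimension or a nonvanishing fraction of complete records. However, if each of $p$ entries is observed with probability $q<1$, a record is complete with probability $q^p$. To our knowledge, no upper or lower bound for quantile variable selection describes this situation.

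The closest results concern other losses. Ray Choudhury et al. [15] study logistic regression with missing covariates and obtain bounds that match up to constants in the exponent. When only a few attributes per example may be seen, Hazan and Koren [16] estimate the gradient of an analytic approximation to a nonsmooth loss. Bullins et al. [17] show that the absolute loss cannot then be minimized to arbitrary precision. These are worst-case results on estimation or prediction.

The main contribution of this paper is a formula for the cost of selection, for each coefficient profile and each idiosyncratic distribution. It has three consequences.

(i) The tail of the idiosyncratic components decides whether the cost is exponential, stretched exponential or polynomial in the sparsity $s$. The strength of the factors matters at most polynomially.

(ii) Increasing all the coefficients can make selection superpolynomially harder.

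(iii) Finding one weak variable among strong ones can require $q^{-(1+o(1))s}$ observations. This is the waiting time for a record in which all relevant covariates are observed.

Several ingredients are borrowed. Our corrected score applies augmented inverse probability weighting [18] to each factor of a Fourier exponential. Coordinatewise inversion of erasures appears in [19], and Fourier correction of a smoothed criterion comes from the measurement error literature [20,21]. High-frequency perturbations are the classical tool for deconvolution lower bounds [22]. The use of extreme covariate values is related to identification at infinity [23]. Hard thresholding with robust gradient estimates follows [24,25].

Section 2 gives the model and Section 3 the procedure. Section 4 states the theorems, and Section 5 evaluates them in examples. All proofs are in Appendix A.

## 2. Quantile Regression and Factor Model with Missing Entries

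### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathbf a_I$ for $\mathbf a$ with its entries outside $I$ set to zero. The vector $\mathbf a_{-j}$ omits entry $j$. A vector is $d$-sparse if it has at most $d$ nonzero entries.

We fix a failure probability $\eta\in(0,1/4]$. The positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on $\eta$ and on the parameters $\tau,\nu,\ell,L,A,k,q_0$ below.

### 2.2. Factor Model and Missing Entries

The covariates satisfy
$$\mathbf x=\boldsymbol\Lambda\mathbf f+\boldsymbol\epsilon\in\mathbb R^p,\qquad p\ge3, \tag{1}$$
with latent factors $\mathbf f\in\mathbb R^k$ and unknown loadings $\boldsymbol\Lambda$.

**Assumption 1.** *The vector $\mathbf f$ is independent of $\boldsymbol\epsilon$, with mean zero, covariance $\mathbf I_k$ and $E\|\mathbf f\|^4\le A$. The $\epsilon_j$ are independent copies of a variable $\xi$ with $E\xi=0$, $E\xi^2=1$ and $E\xi^4\le A$. For some $M\ge1$, the rows of $\boldsymbol\Lambda$ have norm at most $M$, and $\lambda_{\min}(\boldsymbol\Lambda^{\mathrm T}\boldsymbol\Lambda)\ge pM^2/A$.*

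The strength $M$ may diverge, so correlations within blocks may tend to one.

**Assumption 2.** *The indicators $\delta_1,\dots,\delta_p$ are independent Bernoulli$(q)$ variables, independent of $(\mathbf f,\boldsymbol\epsilon,y)$, where $q\ge q_0>0$ is known. We observe $n$ independent copies of $(y,(\delta_j,\delta_jx_j)_{j\le p})$.*

Put $\kappa=(1-q)/q$.

### 2.3. Sparse Quantile Regression

Fix $\tau\in(0,1)$ and an integer $\nu\ge1$, and let
$$y=\beta_0+\mathbf x^{\mathrm T}\boldsymbol\beta+e. \tag{2}$$

**Assumption 3.** *Almost surely, $F(t)=P(e\le t\mid\mathbf f,\boldsymbol\epsilon)$ satisfies $F(0)=\tau$, $F'\ge\ell$ on $[-1,1]$, and $|F^{(l)}|\le L$ on $\mathbb R$ for $1\le l\le\nu$.*

The error needs no moments, and its distribution may depend on the covariates. The case $\nu=2$ corresponds to the usual Lipschitz density condition [4,6,7].

Let $\mathbf b=(b_1,\dots,b_s)$ with $B\ge b_1\ge\dots\ge b_s\ge1/B$. Fix $M$, $q$ and the distributions of $\xi$ and $\mathbf f$. Let $\mathcal P(\mathbf b)$ be the class of models satisfying Assumptions 1–3 in which $|\beta_0|\le B$ and the nonzero entries of $\boldsymbol\beta$ have absolute values $b_1,\dots,b_s$.

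The goal is to recover $S=\operatorname{supp}(\boldsymbol\beta)$. Let $n^*(\mathbf b)$ be the smallest $n$ for which some procedure does so with probability at least $3/4$ throughout $\mathcal P(\mathbf b)$. We also write
$$R=4sMB,\qquad Q=R\log p,\qquad \mathcal L=\log(pQ),\qquad H(r)=\max(r,r^{1/\nu}).$$
The quantity $H(r)$ is the order of the bandwidth at which a shift of the quantile by $r$ remains visible.

## 3. Factor-Augmented Variable Selection with Missing Covariates

### 3.1. Methodology

Every expectation is estimated by a median of means (MoM) over $\lceil32\mathcal L\rceil$ groups. Given $n'\ge\lceil32\mathcal L\rceil$ independent copies of a variable $X$, this estimate satisfies [26]
$$|\mathrm{MoM}-EX|\le C\sqrt{EX^2\,\mathcal L/n'}\quad\text{with probability at least }1-(pQ)^{-4}. \tag{3}$$
Each of the three steps below uses one third of the sample.

**Step 1: factor augmentation.** Form $\hat{\boldsymbol\Sigma}$ from the MoM of $\delta_j\delta_lx_jx_l/q^2$ off the diagonal and of $\delta_jx_j^2/q$ on it. Let $\hat{\mathbf U}$ and $\hat{\mathbf D}$ hold its top $k$ eigenvectors and eigenvalues. Put $\hat{\boldsymbol\Lambda}=\hat{\mathbf U}\hat{\mathbf D}^{1/2}$, with rows $\hat{\boldsymbol\lambda}_j^{\mathrm T}$.

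Draw a uniformly random set $J$ of $\lfloor\eta p/(5s)\rfloor$ covariates, which serve only to measure the factors. For each remaining observation define
$$\mathbf z=\Big(\sum_{j\in J}\hat{\boldsymbol\lambda}_j\hat{\boldsymbol\lambda}_j^{\mathrm T}\Big)^{-1}\sum_{j\in J}\frac{\delta_j}{q}\hat{\boldsymbol\lambda}_jx_j,\qquad u_j=x_j-\hat{\boldsymbol\lambda}_j^{\mathrm T}\mathbf z\quad(j\notin J).$$
If a square root or inverse is undefined, return the empty set.

The augmented predictor is $\mathbf v=(1,\mathbf z,(u_j)_{j\notin J})$, indexed so that $v_j=u_j$ for $j\notin J$. When $J\cap S=\emptyset$, we have exactly
$$y=\mathbf v^{\mathrm T}\boldsymbol\theta^*+e,\qquad\boldsymbol\theta^*=\big(\beta_0,\hat{\boldsymbol\Lambda}^{\mathrm T}\boldsymbol\beta,(\beta_j)_{j\notin J}\big). \tag{4}$$
Put $\tilde\delta_j=\delta_j/q$ for the coordinates $u_j$, and $\tilde\delta_j=1$ for the other $k+1$ coordinates.

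**The corrected score.** At scale $r>0$ we use the bandwidth $h=\gamma H(r)$, where $\gamma\in(0,1)$ is a small constant. The kernel $K$ is an even Schwartz function with integral one whose Fourier transform $\hat K$ is supported in $[-1,1]$. We use one fixed kernel with $\hat K=1$ near zero when $r\le1$, and one fixed nonnegative kernel when $r>1$. Write $\mathcal K_h(t)=\int_{-\infty}^{t/h}K$.

For a vector $\boldsymbol\theta$, let $c_l(\omega)=\mathbf 1\{|\omega\theta_l|\le1/2\}$ and
$$Z_l(\omega)=c_l(\omega)+\tilde\delta_l\{e^{\mathrm i\omega\theta_lv_l}-c_l(\omega)\},$$
$$\Psi_j(\boldsymbol\theta;r)=\frac12-\tau+\frac1\pi\int_0^{1/h}\hat K(h\omega)\operatorname{Im}\Big\{e^{\mathrm i\omega(\theta_jv_j-y)}\prod_{l\ne j}Z_l(\omega)\Big\}\frac{d\omega}{\omega}. \tag{5}$$
This quantity can be computed whenever $v_j$ is observed. The next lemma shows that it removes the effect of the other missing entries exactly.

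**Lemma 1.** *The expectation of $\Psi_j(\boldsymbol\theta;r)$ over $(\tilde\delta_l)_{l\ne j}$, with everything else fixed, is $\mathcal K_h(\mathbf v^{\mathrm T}\boldsymbol\theta-y)-\tau$.*

**Step 2: pilot fit.** Fix a cutoff $T\ge1/2$ and put $\varrho=b_sT/4$. Start from $\boldsymbol\theta=\mathbf 0$ and $r=R$. While $r>\gamma\varrho$, do the following on a fresh batch.

1. Let $\hat g_j$ be the MoM of $\tilde\delta_jv_j\Psi_j(\boldsymbol\theta;r)$, for every coordinate $j$.
2. Replace $\boldsymbol\theta$ by $\boldsymbol\theta-\gamma_1\max(r,1)\hat{\mathbf g}$, keeping only the $d$ entries of largest magnitude.
3. Replace $r$ by $(1-\gamma_2)r$.

The number of passes is known in advance, and the batches have equal size.

**Step 3: selection from extreme observations.** For $j\notin J$, let $\boldsymbol\theta^{j,\pm}$ be the pilot with entry $j$ replaced by $\pm b_s/2$. Put
$$w_j=\operatorname{sign}(u_j)\,\mathbf 1\{|u_j|\ge T/2,\ \|\mathbf z\|\le3\sqrt k\}.$$
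Let $\hat m_j^\pm$ be the MoM of $\tilde\delta_jw_j\Psi_j(\boldsymbol\theta^{j,\pm};\varrho)$. Discard $j$ if $\hat m_j^+>0>\hat m_j^-$. The remaining $j\notin J$ form $\hat S$.

### 3.2. Selection of the Tuning Parameters

The constants $\gamma,\gamma_1,\gamma_2$ and the integer $d\le Cs$ are fixed in the proof of Theorem 1. The procedure takes $s$, $b_s$ and $R$ as known. With $G(T)=P(|\xi|\ge T)$, a cutoff that needs no further knowledge of $\mathbf b$ is
$$T_n=\sup\{T:G(T)\ge n^{-1/2}\}. \tag{6}$$
The computation consists of one eigendecomposition, $O(np)$ one-dimensional integrals, and polynomially many arithmetic operations.

## 4. Theoretical Analysis

The variance of the corrected score at frequency $\omega$ is governed by
$$V(\omega)=\prod_{j=1}^s\{1+\kappa\min(1,\omega^2b_j^2)\}\le q^{-s}.$$
Step 1 requires that, for some $m\ge4$,
$$m\mu_m^2\,n^{2/m}\,sM^2\Big(\frac{\mathcal L}{n}+\frac sp\Big)\le c,\qquad\mu_m=(E|\xi|^m)^{1/m}+(E\|\mathbf f\|^m)^{1/m}. \tag{7}$$
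With $m=4$, this holds whenever $Q^C\le n\le p$. For light tails one can take $m\asymp\log n$, which also allows $n\gg p$.

**Theorem 1.** *Suppose that (7) holds with a sufficiently small $c$. Let $T\ge1/2$ satisfy $G(T)>0$ and*
$$n\ge\frac{Cs\mathcal L\log^3Q}{\min(1,b_sT)^2}\cdot\frac{V\big(C/H(b_sT)\big)}{G(T)}. \tag{8}$$
*Then $P(\hat S=S)\ge1-\eta$ for every model in $\mathcal P(\mathbf b)$.*

For the converse, put $\bar\varphi(t)=\sup_{|t'|\ge t}|Ee^{\mathrm it'\xi}|$ and
$$V_\xi(\omega)=\prod_{j=1}^s\big\{q+(1-q)\bar\varphi(\omega b_j)^{1/2}\big\}^{-1}.$$

**Theorem 2.** *Suppose that $\xi$ has a density, $p\ge\max(s+1,2k)$ and $A\ge2k$. Suppose also that $L$ and $1/\ell$ exceed a constant depending only on $\tau$ and $\nu$. Then*
$$n^*(\mathbf b)\ge\frac{c}{1+\|\mathbf b\|}\left(E\,\frac1{V_\xi\big(c/H(b_s|\xi|)\big)}\right)^{-1}. \tag{9}$$
*The bound holds for every fixed $\boldsymbol\Lambda$ with two equal rows. It also holds if the procedure is given $\boldsymbol\Lambda$, the factors, and $s-1$ of the relevant variables with their coefficients.*

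Both bounds reduce to the same exponent,
$$\boxed{\ \mathcal E(\mathbf b)=\inf_{T\ge1/2}\Big\{\log\frac1{G(T)}+\kappa\sum_{j=1}^s\min\Big(1,\frac{b_j^2}{H(b_sT)^2}\Big)\Big\}.\ } \tag{10}$$

**Theorem 3.** *Under the conditions of Theorem 2, the following hold with constants that may also depend on the distribution of $\xi$.*

*(i) $n^*(\mathbf b)\ge Q^{-C}\exp\{c\,\mathcal E(\mathbf b)\}$.*

*(ii) If $n\ge Q^C\exp\{C\mathcal E(\mathbf b)\}$, and either $n\le p$ or (7) holds, then the procedure with cutoff (6) satisfies $P(\hat S=S)\ge1-\eta$ throughout $\mathcal P(\mathbf b)$.*

The first term of (10) is the cost of waiting for a covariate to depart from its factor prediction by $T$. On such an observation the weakest variable moves the quantile by $b_sT$, which is visible at bandwidth $H(b_sT)$. The second term is the cost of correcting for the other missing covariates at that bandwidth. Part (i) says that no method improves the order of this trade-off.

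## 5. Examples

In this section $q<1$ is fixed, $s\to\infty$, the factors are Gaussian, and the conditions of Theorem 2 hold. The quantities $M$, $B$ and $\log p$ are polynomially bounded in $s$, and $p$ exceeds a sufficiently large power of $s$. Constants may depend on $q$, on these polynomial bounds, and on the distribution of $\xi$.

We say that $\xi$ has tail index $a\in(0,\infty)$ if $\log(1/G(T))\asymp T^a$ for $T\ge1$. A bounded $\xi$ has $a=\infty$, and exponents involving $a$ are then read as limits.

**Corollary 1.** *If $\xi$ has tail index $a$ and $b_1=\dots=b_s=b$, then*
$$\log n^*(\mathbf b)+\log s\asymp\min\Big\{s^{a/(a+2)},\ \big(sb^{2-2/\nu}\big)^{a\nu/(a\nu+2)}\Big\}+\log s.$$
*If instead $G(T)\ge cT^{-C}$ for $T\ge1$, then $n^*(\mathbf b)$ is polynomially bounded in $s$ for every $\mathbf b$.*

**Table 1.** Minimal sample size for $s$ unit coefficients.

| Idiosyncratic distribution | $n^*$ |
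|---|---|
| Uniform | $\exp\Theta(s)$ |
| Gaussian | $\exp\Theta(s^{1/2})$ |
| Laplace | $\exp\Theta(s^{1/3})$ |
| Student, more than four degrees of freedom | $s^{O(1)}$ |

In the Gaussian case, selection succeeds at sample sizes where, with probability tending to one, no record contains all the relevant covariates. For Gaussian $\xi$ and $\nu=2$, the exponent is $\min\{\sqrt s,(sb)^{2/3}\}$. Coefficients of size $1/s$ are therefore found from polynomially many observations, while unit coefficients are not. The reason is that a strong variable, when missing, hides the effects of the others.

**Corollary 2.** *Let $\xi$ have tail index $a$. If $b_1=\dots=b_{s-1}=1$ and $b_s=o(s^{-1/a})$, then*
$$\log n^*(\mathbf b)=(1+o(1))\,s\log(1/q).$$

## 6. Conclusions

Formula (10) answers the missing data question raised in [2] for independently missing entries. Factor augmentation confines the exponential cost to the idiosyncratic components. The bandwidth controls the variance caused by missingness, and heavy idiosyncratic tails allow a large bandwidth.

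Outside Corollary 2, we have not determined the constant in the exponent, and the polynomial factors are not optimized. We assume independent observations, independent idiosyncratic components and a known $q$. Serial dependence and informative missingness remain open.

## Appendix A

### Appendix A.1. Proof of Lemma 1

The $\tilde\delta_l$ are independent with mean one. Hence $\prod_{l\ne j}Z_l(\omega)$ has mean $\prod_{l\ne j}e^{\mathrm i\omega\theta_lv_l}$. The integrand of (5) is bounded near zero, and the expectation is a finite sum. The claim follows from the inversion formula
$$\mathcal K_h(t)=\frac12+\frac1\pi\int_0^{1/h}\hat K(h\omega)\frac{\sin\omega t}{\omega}\,d\omega.\qquad\square$$

### Appendix A.2. Proof of Theorem 1

We first give three lemmas. For each observation, write $\Xi=(\mathbf f,(\epsilon_j,\delta_j)_{j\in J})$.

**Lemma A1.** *Under (7), there is an event of probability at least $1-4\eta/5$ with the following property. Conditionally on this event, on $J$, and on the first third of the sample, the other observations are independent and identically distributed, and:*

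*(i) $J\cap S=\emptyset$ and $\|\boldsymbol\theta^*\|\le R$.*

*(ii) For $j\notin J$ we have $u_j=\epsilon_j+\zeta_j$, where $\mathbf z$ and $\zeta_j$ are functions of $\Xi$ and $|\zeta_j|\le1/(4\sqrt d)$. The variables $\epsilon_j,\delta_j$ with $j\notin J$ keep their distributions and independence properties. Assumption 3 holds given $(\Xi,\boldsymbol\epsilon)$.*

*(iii) $P(\|\mathbf z\|\le3\sqrt k)\ge1/2$. Every $3d$-sparse $\mathbf a$ satisfies $E(\mathbf v^{\mathrm T}\mathbf a)^2\ge c\|\mathbf a\|^2$ and $E(\mathbf v^{\mathrm T}\mathbf a)^4\le C\|\mathbf a\|^4$, with constants that do not depend on $d/s$.*

**Proof.** Put $\vartheta=M(\mathcal L/n+s/p)^{1/2}$. By (7), $\vartheta$ is small and $n$, $p$, $|J|$ are large.

Let $\mathbf W=\hat{\boldsymbol\Sigma}-\boldsymbol\Lambda\boldsymbol\Lambda^{\mathrm T}$. Since $Ex_j^4\le CM^4$, (3) shows that, with probability at least $1-\eta/5$, all entries of $\mathbf W-\mathbf I_p$ have magnitude at most $CM^2\sqrt{\mathcal L/n}$. Then $\|\mathbf W\|\le pM^2/(4A)$, and Weyl's inequality gives $\lambda_{\min}(\hat{\mathbf D})\ge3pM^2/(4A)$. Write
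$$\hat{\boldsymbol\Lambda}=\hat{\boldsymbol\Sigma}\hat{\mathbf U}\hat{\mathbf D}^{-1/2}=\boldsymbol\Lambda\mathbf O+\mathbf Y,\qquad\mathbf O=\boldsymbol\Lambda^{\mathrm T}\hat{\mathbf U}\hat{\mathbf D}^{-1/2},\quad\mathbf Y=\mathbf W\hat{\mathbf U}\hat{\mathbf D}^{-1/2}.$$
The rows $\mathbf Y_j^{\mathrm T}$ of $\mathbf Y$ have norm at most $C\vartheta$. The matrix
$$\mathbf O^{\mathrm T}\mathbf O=\mathbf I_k-\hat{\mathbf D}^{-1/2}\hat{\mathbf U}^{\mathrm T}\mathbf W\hat{\mathbf U}\hat{\mathbf D}^{-1/2}$$
has eigenvalues in $[2/3,4/3]$. Thus $\|\hat{\boldsymbol\lambda}_j\|\le2M$, which gives $\|\boldsymbol\theta^*\|\le R$.

The set $J$ meets $S$ with probability at most $\eta/5$. The matrix $\boldsymbol\Gamma=\sum_{j\in J}\hat{\boldsymbol\lambda}_j\hat{\boldsymbol\lambda}_j^{\mathrm T}$ has mean $|J|\hat{\mathbf D}/p$, and its entries have variance at most $C|J|M^4$. By Chebyshev's inequality, $\lambda_{\min}(\boldsymbol\Gamma)\ge c|J|M^2$ except with probability $C/|J|\le\eta/5$. Then $\mathbf a_j=\boldsymbol\Gamma^{-1}\hat{\boldsymbol\lambda}_j$ has norm at most $C/(|J|M)$.

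Put $\tilde{\mathbf f}=\mathbf O^{-1}\mathbf f$, so that $x_j=(\hat{\boldsymbol\lambda}_j-\mathbf Y_j)^{\mathrm T}\tilde{\mathbf f}+\epsilon_j$. Then
$$\mathbf z-\tilde{\mathbf f}=\sum_{j\in J}\mathbf a_j\big\{\epsilon_j-\mathbf Y_j^{\mathrm T}\tilde{\mathbf f}+(\delta_j/q-1)x_j\big\},\qquad\zeta_j=\hat{\boldsymbol\lambda}_j^{\mathrm T}(\tilde{\mathbf f}-\mathbf z)-\mathbf Y_j^{\mathrm T}\tilde{\mathbf f}.$$
For independent centered variables, the Marcinkiewicz–Zygmund inequality gives $\|\sum X_j\|_{L^m}\le C\sqrt m(\sum\|X_j\|_{L^m}^2)^{1/2}$. Apply it to the terms in $\epsilon_j$, and, conditionally on $\mathbf x$, to the terms in $\delta_j$. With Minkowski's inequality, this shows that $\zeta=\max(\|\mathbf z-\tilde{\mathbf f}\|,\max_{j\notin J}|\zeta_j|)$ satisfies
$$\|\zeta\|_{L^m}\le C\sqrt m\,\mu_m\vartheta.$$

Call an observation good if $\zeta\le c_1/\sqrt d$, where $c_1\le1/4$ is a small constant. By Markov's inequality and (7), an observation is bad with probability at most $\eta/(5n)$. We condition on all remaining observations being good. Goodness depends only on $\Xi$, so (ii) follows.

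Before this conditioning, $\tilde{\mathbf f}$ is centered, has covariance eigenvalues in $[3/4,3/2]$, and has a bounded fourth moment. The conditioning removes an event of small probability, and afterwards $\|\mathbf z-\tilde{\mathbf f}\|\le c_1$. Therefore $P(\|\mathbf z\|\le3\sqrt k)\ge1/2$, $E\|\mathbf z\|^4\le C$, and the second moment matrix of $(1,\mathbf z)$ has eigenvalues at least $c$.

Finally, let $\mathbf a=(a_0,\mathbf a_z,\mathbf a_u)$ be $3d$-sparse. Then $|\sum_ja_{u,j}\zeta_j|\le\|\mathbf a_u\|$. Independence gives the fourth moment bound, and
$$E(\mathbf v^{\mathrm T}\mathbf a)^2\ge\|\mathbf a_u\|^2+\big(c\|(a_0,\mathbf a_z)\|-\|\mathbf a_u\|\big)_+^2\ge c'\|\mathbf a\|^2.\qquad\square$$

For the rest of this subsection we work under this conditional distribution.

**Lemma A2.** *Let $r\ge\gamma\varrho$ and $\|\boldsymbol\theta_{-j}-\boldsymbol\theta^*_{-j}\|\le r$. For every square-integrable function $w$ of $(\Xi,v_j)$,*
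$$E\{\tilde\delta_jw\Psi_j(\boldsymbol\theta;r)\}^2\le C_\gamma\,Ew^2\;V\big(C_\gamma/H(b_sT)\big)\log^2Q,$$
*where $C_\gamma$ may depend on $\gamma$.*

**Proof.** Define
$$N(\omega)=\prod_{l\ne j}\Big\{1+(\tilde\delta_l-1)\big(1-c_l(\omega)e^{-\mathrm i\omega\theta_lv_l}\big)\Big\}-1.$$
The $l$th factor equals $Z_l(\omega)e^{-\mathrm i\omega\theta_lv_l}$. Since $\mathcal K_h$ is bounded, the inversion formula gives
$$|\Psi_j|\le C+C\int_0^{1/h}|N(\omega)|\,\frac{d\omega}\omega.$$

Given $\Xi$, the $u_l$ are independent with second moments at most $2$. By the choice of $c_l$,
$$E\big[\,|1-c_l(\omega)e^{-\mathrm i\omega\theta_lu_l}|^2\mid\Xi\,\big]\le\min(1,4\omega^2\theta_l^2).$$
Let $U(\omega)=\prod_l\{1+\kappa\min(1,4\omega^2\theta_l^2)\}$, with the product over the coordinates $u_l$, $l\ne j$. Each of their $\tilde\delta_l$ has variance $\kappa$. Averaging over the indicators and then over the $u_l$ gives
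$$E[\,|N(\omega)|^2\mid\Xi,v_j]\le U(\omega)-1\le U(\omega)\min(1,4\kappa\omega^2\|\boldsymbol\theta_{-j}\|^2).$$
Minkowski's inequality and $E\tilde\delta_j^2\le1/q_0$ now bound the required second moment by
$$C\,Ew^2\;U(1/h)\log^2(2+\|\boldsymbol\theta_{-j}\|/h).$$

The logarithm is at most $C_\gamma\log Q$, since $\|\boldsymbol\theta_{-j}\|\le R+r$, $h\ge\gamma r$ and $r\ge\gamma/(8B)$. Moreover,
$$\min(1,4\omega^2\theta_l^2)\le\min(1,8\omega^2\beta_l^2)+8\omega^2(\theta_l-\beta_l)^2,$$
so $U(1/h)\le V(3/h)e^{8\kappa/\gamma^2}$. Finally, $h\ge\gamma^2H(b_sT)/4$. $\square$

**Lemma A3.** *At scale $r$, put $\bar r=\min(r,1)$ and $\Phi(t)=E[\mathcal K_h(t-e)\mid\Xi,\boldsymbol\epsilon]-\tau$. With $C$ independent of $\gamma$, we have*
$$|\Phi(t)|\le C\bar r(1+|t|/r), \tag{A1}$$
*and, for $t\ne0$ and all $t'$,*
$$\operatorname{sign}(t)\,\Phi(t+t')\ge\ell\min(|t|/2,1)-C\bar r\Big(\gamma+\frac{|t'|}r\Big)\Big(1+\frac r{|t|}\Big). \tag{A2}$$

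**Proof.** We have $\Phi(t)=\int F(t-hu)K(u)\,du-\tau$.

If $r\le1$, all moments of $K$ of positive order vanish. Taylor's formula gives $|\Phi(t)-F(t)+\tau|\le Ch^\nu\le C\gamma r$. Both claims follow because $F$ is $L$-Lipschitz and $\operatorname{sign}(t)(F(t)-\tau)\ge\ell\min(|t|,1)$.

If $r>1$, then $K$ is a density, which gives (A1). Since $\ell\le\min(\tau,1-\tau)$,
$$\operatorname{sign}(t)\{F(t+t'-hu)-\tau\}\ge\ell\min(|t|/2,1)-\mathbf 1\{|t'|+h|u|>|t|/2\}.$$
The indicator is at most $2(|t'|+\gamma r|u|)/|t|$. Integrating against $K$ gives (A2). $\square$

**Proof of Theorem 1.** *The pilot.* We show by induction that $\boldsymbol\Delta=\boldsymbol\theta-\boldsymbol\theta^*$ satisfies $\|\boldsymbol\Delta\|\le r$ at every pass. This holds initially by Lemma A1.

By Lemma 1, $\hat{\mathbf g}$ estimates $\mathbf g=E[\mathbf v\Phi(\mathbf v^{\mathrm T}\boldsymbol\Delta)]$. There are at most $C_\gamma\log Q$ passes, and each batch is independent of the current iterate. By (3), Lemma A2 and (8), apart from the failure events in (3),
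$$\max_j|\hat g_j-g_j|\le\gamma\bar r/\sqrt{3d}.$$
By (A1) and Lemma A1(iii), it follows that $\|\hat{\mathbf g}_I\|\le C_2\bar r$ for every $I$ with $|I|\le3d$.

Suppose that $\|\boldsymbol\Delta\|\ge r/2$. The Paley–Zygmund inequality gives $P(|\mathbf v^{\mathrm T}\boldsymbol\Delta|\ge cr)\ge c$. Apply (A2) with $t=\mathbf v^{\mathrm T}\boldsymbol\Delta$ and $t'=0$, multiply by $|t|$, and take expectations. For small $\gamma$ this yields
$$\hat{\mathbf g}^{\mathrm T}\boldsymbol\Delta\ge(c-C\gamma)r\bar r\ge c_2r\bar r.$$
The constants $c_2,C_2$ do not depend on $\gamma$ or $d/s$.

Choose $\gamma_1=\min\{c_2/C_2^2,1/(4C_2)\}$, and let $\tilde{\boldsymbol\theta}=\boldsymbol\theta-\gamma_1(r/\bar r)\hat{\mathbf g}$. Let $I_0$ index its $d$ largest entries. Put $S^*=\operatorname{supp}(\boldsymbol\theta^*)$ and $I=I_0\cup S^*\cup\operatorname{supp}(\boldsymbol\theta)$. Then
$$\|(\tilde{\boldsymbol\theta}-\boldsymbol\theta^*)_I\|\le\begin{cases}(1-\gamma_1c_2)^{1/2}\,r,&\|\boldsymbol\Delta\|\ge r/2,\\ 3r/4,&\|\boldsymbol\Delta\|<r/2.\end{cases}$$
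Choose $\gamma_2>0$ so that both bounds are at most $(1-2\gamma_2)r$.

Let $s'=s+k+1$. By the definition of $I_0$,
$$\|\tilde{\boldsymbol\theta}_{S^*\setminus I_0}\|^2\le\frac{s'}{d-s'}\|\tilde{\boldsymbol\theta}_{I_0\setminus S^*}\|^2\le\frac{s'}{d-s'}\|(\tilde{\boldsymbol\theta}-\boldsymbol\theta^*)_I\|^2.$$
Take $d=\lceil s'(1+\gamma_2^{-2})\rceil$. The new error is $(\tilde{\boldsymbol\theta}-\boldsymbol\theta^*)_{I_0\cup S^*}-\tilde{\boldsymbol\theta}_{S^*\setminus I_0}$, so its norm is at most $(1+\gamma_2)(1-2\gamma_2)r\le(1-\gamma_2)r$. This completes the induction. At termination, $\|\boldsymbol\Delta\|\le\gamma\varrho$.

*The selection.* Fix $j\notin J$ and a sign. Put
$$t=u_j(\pm b_s/2-\beta_j),\qquad t'=\mathbf v_{-j}^{\mathrm T}\boldsymbol\Delta_{-j},\qquad\pi_j=E|w_j|.$$
Since $|\zeta_j|\le1/4\le T/2$, Lemma A1 gives $\pi_j\ge G(T)/2$.

Either $\beta_j=0$ or $|\beta_j|\ge b_s$, so $|t|\ge\varrho$ whenever $w_j\ne0$. Given $\Xi$, the variables $w_j$ and $t'$ are independent. On $\{\|\mathbf z\|\le3\sqrt k\}$ we have $E[|t'|\mid\Xi]\le C\|\boldsymbol\Delta\|$. Hence $E|w_jt'|\le C\gamma\varrho\pi_j$.

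By Lemma 1, $\hat m_j^\pm$ estimates $m_j^\pm=E[w_j\Phi(t+t')]$. For small $\gamma$, (A2) at scale $\varrho$ gives
$$\operatorname{sign}(\pm b_s/2-\beta_j)\,m_j^\pm\ge(\ell/2-C\gamma)\min(\varrho,1)\pi_j\ge\ell\min(\varrho,1)\pi_j/4.$$
Since $Ew_j^2=\pi_j$, Lemma A2, (3) and (8) make $|\hat m_j^\pm-m_j^\pm|$ smaller than this margin. Thus $\hat m_j^\pm$ has the sign of $\pm b_s/2-\beta_j$, and $j$ is discarded exactly when $\beta_j=0$.

Steps 2 and 3 use (3) at most $Cp\log Q$ times, so their total failure probability is at most $\eta/5$. The constants are chosen in the order $c_1$, $\gamma_1$, $\gamma_2$, $d$, $\gamma$, and then those in (7) and (8). $\square$

### Appendix A.3. Proof of Theorem 2

We first move a quantile without changing the low frequencies of the distribution.

**Lemma A4.** *There is a constant $K_0$, depending only on $\tau$ and $\nu$, with the following property. For each $w\ne0$ there are $\sigma\ge1$ and distribution functions $F_{w,0},F_{w,1}$, measurable in $w$, such that:*

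*(i) $F_{w,0}$ and $F_{w,1}(\cdot+w)$ satisfy the conditions on $F$ in Assumption 3;*

*(ii) $g=F_{w,1}'-F_{w,0}'$ satisfies $|g(u)|\le C\sigma^{-1}(1+u^2/\sigma^2)^{-2}$;*

*(iii) the Fourier transform of $g$ vanishes on $\{|t|<1/(2H(K_0|w|))\}$.*

**Proof.** Let $P_0$ have density $p_0(u)\propto\{1+(u-u_\tau)^2\}^{-2}$, with $u_\tau$ chosen so that $P_0(0)=\tau$. Let $\chi$ be a real even Schwartz function with $\chi(0)=1$ and Fourier transform supported in $[-1/2,1/2]$. For $K_0\ge4$, put
$$\sigma=\max(1,K_0|w|),\qquad\omega=\max\{1,(K_0|w|)^{-1/\nu}\},\qquad\rho=K_0^{-1}\mathbf 1\{K_0|w|>1\}.$$
Then $\omega/\sigma=1/H(K_0|w|)$. Define
$$\tilde F_\alpha(u)=(1-2\rho)P_0(u/\sigma)+\rho P_0(u)+\rho P_0(u-w)+\alpha\chi(u/\sigma)\cos(\omega u/\sigma).$$

At $u\in\{0,w\}$ we have $|u|/\sigma\le\omega|u|/\sigma\le1/K_0$. For large $K_0$, the coefficient of $\alpha$ is therefore at least $1/2$ at these points. Also $|\tilde F_0(u)-\tau|\le C\omega^{-\nu}/K_0$ there. The equations $\tilde F_{\alpha_0}(0)=\tau$ and $\tilde F_{\alpha_1}(w)=\tau$ thus have solutions with $|\alpha_i|\le C\omega^{-\nu}/K_0$. Set $F_{w,i}=\tilde F_{\alpha_i}$.

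For large $K_0$, the derivative of the oscillating term has magnitude at most $p_0(u/\sigma)/(4\sigma)$. This proves (ii), and gives
$$F_{w,i}'(u)\ge p_0(u/\sigma)/(4\sigma)+\rho p_0(u)+\rho p_0(u-w).$$
So $F_{w,i}$ is a distribution function. Its density is at least $c/K_0$ within distance one of $0$ and of $w$: use the first term if $\rho=0$, and the other two otherwise. Its derivatives up to order $\nu$ are bounded because $|\alpha_i|\omega^\nu\le C$ and $\sigma\ge1$. This proves (i).

The Fourier transform of $g$ is supported where $|t|\ge(\omega-1/2)/\sigma\ge\omega/(2\sigma)$, which proves (iii). $\square$

**Proof of Theorem 2.** Let rows 1 and 2 of $\boldsymbol\Lambda$ be equal. Such a matrix exists in the class: split the covariates into $k$ nearly equal blocks, and let block $l$ load with weight $M$ on factor $l$.

Put $b_1,\dots,b_{s-1}$ on a set $S^\circ\subset\{3,\dots,p\}$. Obtain $\boldsymbol\beta^{(0)}$ and $\boldsymbol\beta^{(1)}$ by placing $b_s$ in position 1 and in position 2, respectively. Then
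$$w=\mathbf x^{\mathrm T}(\boldsymbol\beta^{(1)}-\boldsymbol\beta^{(0)})=b_s(\epsilon_2-\epsilon_1)$$
is nonzero almost surely. In model $i\in\{0,1\}$, let $y=\mathbf x^{\mathrm T}\boldsymbol\beta^{(0)}+e'$, where $e'$ has distribution $F_{w,i}$ given $(\mathbf f,\boldsymbol\epsilon)$. By Lemma A4(i), model $i$ belongs to $\mathcal P(\mathbf b)$ and has slope $\boldsymbol\beta^{(i)}$.

Let $\mathcal M=\{j\in S^\circ:\delta_j=0\}$. Reveal $\mathbf f$, all the indicators, and every $\epsilon_j$ with $j\notin\mathcal M$. These variables have the same distribution in both models, and they determine $w$. Given them, observing $y$ is equivalent to observing $e'+X$, where $X=\sum_{j\in\mathcal M}\beta_j^{(0)}\epsilon_j$ is independent of $e'$. The two conditional densities differ by $\tilde g(u)=E_X\,g(u-X)$.

Put
$$\Pi=\prod_{j\in\mathcal M}\bar\varphi\Big(\frac{\beta_j^{(0)}}{2H(K_0|w|)}\Big)\le1.$$
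Lemma A4(ii)–(iii) and Plancherel's identity give
$$\|\tilde g\|_{L^2}\le C\sigma^{-1/2}\Pi,\qquad\int|u\tilde g(u)|\,du\le C\sigma(1+\|\mathbf b\|).$$
If $\Pi=0$, then $\tilde g=0$. Otherwise, use the Cauchy–Schwarz inequality on $\{|u|\le\sigma/\Pi\}$ and the first moment bound on its complement. In both cases,
$$\|\tilde g\|_{L^1}\le C(1+\|\mathbf b\|)\Pi^{1/2}.$$

The average of $\Pi^{1/2}$ over $\mathcal M$ is at most $q^{-1}/V_\xi\big(1/(2H(K_0|w|))\big)$. The function $V_\xi$ is nondecreasing, $|w|\le2b_s\max(|\epsilon_1|,|\epsilon_2|)$, and $H(Cr)\le CH(r)$ for $C\ge1$. Hence the total variation distance between the two models, for one observation, satisfies
$$\mathrm{TV}\le C(1+\|\mathbf b\|)\,E\big[1/V_\xi\big(c/H(b_s|\xi|)\big)\big].$$
The two supports differ. Success with probability $3/4$ in both models therefore requires $n\,\mathrm{TV}\ge1/2$, which is (9). $\square$

### Appendix A.4. Proof of Theorem 3

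Let $D(T)$ be the second term in (10), a nonincreasing function of $T>0$. Write $\mathcal E=\mathcal E(\mathbf b)$.

(i) The variable $\xi$ has a density and unit variance. Its characteristic function is $1-t^2/2+o(t^2)$ near zero, has modulus below one elsewhere, and tends to zero at infinity. Thus $\bar\varphi(t)^{1/2}\le1-c\min(1,t^2)$, and
$$1/V_\xi\big(c/H(b_sT)\big)\le e^{-c'D(T)}.$$

If $|\xi|\ge1/2$, then (10) shows that $D(|\xi|)\ge\mathcal E/2$ or $G(|\xi|)\le e^{-\mathcal E/2}$. The latter event has probability $e^{-\mathcal E/2}$, because $G(|\xi|)$ is uniform. If $|\xi|<1/2$, then $D(|\xi|)\ge D(1/2)\ge\mathcal E-C$, since $G(1/2)\ge c$ by the Paley–Zygmund inequality.

The expectation in (9) is therefore at most $Ce^{-c\mathcal E}$. Since $1+\|\mathbf b\|\le Q$, the claim follows.

(ii) Choose $T^*\ge1/2$ attaining (10) to within one. The assumption on $n$ gives $G(T^*)\ge n^{-1/2}$, so $T_n\ge T^*$. Hence
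$$1/G(T_n)\le\sqrt n,\qquad\log V\big(C/H(b_sT_n)\big)\le C'D(T^*)\le C'(\mathcal E+1).$$
The other factors in (8) are bounded by a fixed power of $Q$. So (8) holds when the constant in (ii) is large enough. If $n\le p$, the left side of (7) with $m=4$ is at most $CsM^2(\mathcal L+s)/\sqrt n\le c$. Theorem 1 applies. $\square$

### Appendix A.5. Proofs of the Corollaries

In Section 5 we have $\log Q\asymp\log s$, and taking $T=1/2$ gives $\mathcal E\le Cs$. It suffices to consider $Q^C\le n\le e^{Cs}$. If $\xi$ has tail index $a$, then $\mu_m\le Cm^C$, so (7) holds with $m=\max(4,\log n)$ and $p\ge s^C$.

**Proof of Corollary 1.** For $T\ge1/2$,
$$b^2/H(bT)^2=\min(T^{-2},\,b^{2-2/\nu}T^{-2/\nu})\le4.$$
For finite $a$, it follows that
$$1+\mathcal E\asymp\inf_{T\ge1/2}\big\{T^a+s\min(T^{-2},\,b^{2-2/\nu}T^{-2/\nu})\big\}.$$
Use $\inf_{T\ge1/2}(T^a+xT^{-t})\asymp1+x^{a/(a+t)}$ with $t=2$ and $t=2/\nu$, and apply Theorem 3. For bounded $\xi$, only bounded $T$ are admissible, and $1+\mathcal E\asymp1+s\min(1,b^{2-2/\nu})$.

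For a polynomial tail, take $T=\|\mathbf b\|/b_s$. Then $D(T)\le\kappa$, so $\mathcal E\le C\log s$. Theorem 3(ii) applies with a polynomial $n$, for which (7) holds with $m=4$. $\square$

**Proof of Corollary 2.** Theorem 1 with $T=1/2$ and $V\le q^{-s}$ gives $n^*(\mathbf b)\le s^Cq^{-s}$.

Conversely, choose $T=Cs^{1/a}$ so that $G(T)\le q^s$. Then $b_sT\to0$, and hence $\bar\varphi(c/H(b_sT))\to0$. The expectation in (9) is at most
$$G(T)+1/V_\xi\big(c/H(b_sT)\big)\le q^s+(q+o(1))^{s-1}.$$
Taking logarithms in (9) completes the proof. $\square$
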